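\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\EL}{\mathcal{E}}
\newcommand{\GAL}{\mathcal{G}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textsc{proof.} }
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Which distributions have uniformly fast generators?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that some simple closed-form families of densities cannot be simulated with elementary operations in uniformly bounded expected time, and we locate the boundary in three classical systems. The generalized Pearson densities, $f'/f=P/Q$ with $\deg P\le p$, have a uniformly fast exact generator if and only if $p\le4$. Locally in the mean, the conjugate laws of a closed-form exponential family have one if and only if the maximum likelihood estimator is elementary. The $G$-Wishart laws have one if and only if $G$ is chordal. For generators based on radicals, an unsolvable likelihood equation costs $\Theta(\log\log n)$ steps at sample size $n$. These results assume that arbitrarily large numbers cannot be rounded in constant time. If they can, we show that every sufficiently regular univariate family has a one-liner.
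\end{abstract}

\maketitle

\section{Introduction}

Consider a sample from a natural exponential family with natural parameter $x\in\Omega\subseteq\RR^d$ and cumulant function $\kappa$. The conjugate priors and posteriors (Diaconis and Ylvisaker, 1979) have the densities
\begin{equation}\label{conj}
f_{\mu,n}(x)\propto \exp\bigl(n(\langle\mu,x\rangle-\kappa(x))\bigr),\quad x\in\Omega,
\end{equation}
where $n\ge1$ is a sample size and $\mu$ is a mean. The mode
$$
m(\mu)=(\nabla\kappa)^{-1}(\mu)
$$
is the maximum likelihood estimator. Inside a Gibbs sampler, $\mu$ and $n$ may change at every call. One therefore wants a generator that is \emph{uniformly fast}: it is exact, and its expected time, set-up included, is bounded over all parameter values.

For the Meixner-Morris family (Morris, 1982), $\kappa(x)=-\log\cos x$, and \eqref{conj} is the law of the arc tangent of a Pearson IV random variable. Devroye and Hill (2025, 2026) gave uniformly fast generators for this last member of Pearson's system. Such generators have been found for one family after another (see Devroye, 1986, 2014), and Greaves (2026) and Devroye (2026) have even removed the loops from several of them. This raises the question whether every family with a closed-form density has one.

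The answer is no. In the model of Section 2, we prove the following.

\begin{enumerate}
\item[(i)] A uniformly fast generator can only concentrate its output at points that are elementary functions of the parameters (Section 3).
\item[(ii)] For closed-form $\kappa$ and locally in $\mu$, the family \eqref{conj} has a uniformly fast generator if and only if $m$ is elementary. The Poisson-lognormal posterior has none (Section 5).
\item[(iii)] If the linear numerator in Pearson's differential equation is replaced by a polynomial of degree at most $p$, then there is a uniformly fast generator if and only if $p\le4$. Products of two Pearson IV densities have one, and products of three do not (Section 6).
\item[(iv)] The $G$-Wishart family has a uniformly fast generator if and only if the graph $G$ is chordal (Section 7).
\item[(v)] When the likelihood equation is not solvable by radicals, the best generator based on radicals takes expected time of exact order $\log\log n$ (Section 8).
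\end{enumerate}

Our model does not round arbitrarily large numbers in one step. Section 9 shows why: with that operation, every sufficiently regular univariate family can be generated by one fixed expression in which each uniform random variable occurs once.

We know of no earlier proof that an explicit family has no uniformly fast generator. Chewi et al.\ (2022) have a $\log\log$ lower bound for log-concave densities, but it counts queries to an unknown density, whereas our generators know the density completely. Galois theory has been used to rule out exact formulas for estimators (Geiger, Meek and Sturmfels, 2006) and for geometric constructions (Bannister et al., 2015). Those arguments do not apply directly, because a generator never has to compute the mode. It is random, it has loops, and it only needs to land near the mode.

\section{The model of computation}

A \emph{formula} is a finite straight-line program in real variables and real constants. Its operations are $+,-,\times,/,\exp,\log,\arctan$, together with $\sin$ and $\cos$ on $(-2\pi,2\pi)$. It is defined on the open set where all its operations are legal, and it is analytic there. Powers and roots of positive numbers are formulas. A function is \emph{elementary} on an open set if each of its coordinates agrees there with a formula.

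A \emph{generator} is a finite program with finitely many real constants. It reads the parameters, and in one step it performs one of the operations above, draws an independent uniform $[0,1]$ random variate, or branches on a two-way test. Loops are allowed.

In our algorithms, the tests are comparisons. In our lower bounds, a test may be \emph{any} Borel function of the parameters and of the uniforms drawn so far. Thus gamma functions, distribution functions and normalization constants may be used freely in acceptance conditions. The lower bounds use only the following property, obtained by listing the outcomes of the tests.

\begin{enumerate}
\item[$(*)$] For each $t$ there is a list of at most $2^t$ formulas in the parameters and $U_1,\ldots,U_t$, each with at most $t$ operations and using only the constants of the program, such that any output returned within $t$ steps is the value of one of them.
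\end{enumerate}

Integer parts, and sines of large numbers, can be computed with tests and subtractions. Outside Section 8, only the finiteness of the list matters. We could therefore add them as operations, at any cost that tends to infinity with the size of the argument, however slowly.

\section{Concentration points}

For a finite set $S\subset\RR$, let $\EL(S)$ be the smallest subfield of $\RR$ that contains $S$ and is closed under our operations. We call $m\in\RR$ a \emph{concentration point} of the random variables $X_n$, $n\ge1$, if
$$
\inf_{\epsilon>0}\ \limsup_{n\to\infty}\ \PROB\{|X_n-m|<\epsilon\}>0 .
$$

\begin{theorem}\label{main}
Let a generator with set of constants $S$ return $X_{\theta,n}\in\RR$ in uniformly bounded expected time, for $\theta$ in an open set $\Theta\subseteq\RR^d$ and $n\ge1$. For each $\theta$, let $m(\theta)$ be a concentration point of $X_{\theta,n}$. Then
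$$
m(\theta)\in\EL(S\cup\{\theta_1,\ldots,\theta_d\}).
$$
If, moreover, $F$ is analytic on $\Theta\times\RR$ and $F(\theta,m(\theta))=0$ for all $\theta$, then almost every point of $\Theta$ has a neighbourhood on which $F(\theta,T(\theta))\equiv0$ for some formula $T$.
\end{theorem}

We need two published facts. The first is that the structure $\RR_{\rm an,exp}$, in which every formula is definable, is o-minimal (van den Dries, Macintyre and Marker, 1994). Hence a definable subset of $\RR$ is a finite union of intervals and points, a definable function on a half-line has a limit in $[-\infty,\infty]$, and a definable set of positive measure has an interior point.

The second is that the field $\TT$ of logarithmic-exponential series is an elementary extension of $\RR_{\rm an,exp}$, so the same first-order statements hold in both (van den Dries, Macintyre and Marker, 1997, 2001). The elements of $\TT$ are formal series $\sum c_\mm\mm$ with real coefficients over an ordered multiplicative group of monomials. Each splits as $a=a_\infty+c+\epsilon$, where $a_\infty$ involves only monomials $>1$, $c$ is real, and the infinitesimal $\epsilon$ involves only monomials $<1$. The monomials are the elements $\exp(a_\infty)$. Analytic functions act on $c+\epsilon$ through their Taylor series at $c$. Finally, there is a monomial $\mathbf x>\RR$ all of whose iterated logarithms are monomials.

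The next lemma is of a kind familiar in symbolic asymptotics; see Dahn (1984).

\begin{lemma}\label{limit}
Let $T(n)$ be a formula with constants in $\EL=\EL(S)$ that is defined for all large $n$. If $T(n)\to m\in\RR$ as $n\to\infty$, then $m\in\EL$.
\end{lemma}

\pf
Put $\TT_0=\TT$. Let $\TT_{j+1}$ consist of the series whose coefficients lie in $\EL$ and whose monomials all satisfy $\log\mm\in\TT_j$. By induction, these monomials form a group, and $\TT_{j+1}$ is a field containing $\EL$. It is closed under the splitting above, and under substitution of an infinitesimal into a power series over $\EL$. The same holds for $\TT_*=\bigcap_j\TT_j$. By induction on $j$, $\mathbf x$ and all its iterated logarithms lie in $\TT_j$, so $\mathbf x\in\TT_*$.

We check that $\TT_*$ is closed under our operations. Let $a=a_\infty+c+\epsilon\in\TT_*$. Then $e^a=e^{a_\infty}e^c\sum_i\epsilon^i/i!$, and $e^{a_\infty}$ is a monomial whose logarithm is in $\TT_*$. If $a>0$, factor out its leading term, $a=c'\mm(1+\epsilon')$. Then $\log a=\log c'+\log\mm+\log(1+\epsilon')\in\TT_*$. If $a_\infty=0$, the trigonometric operations are given by Taylor series with coefficients in $\EL$. If $a_\infty\ne0$, then $\arctan a=\pm2\arctan 1-\arctan(1/a)$.

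As $\TT$ is an elementary extension, $T(\mathbf x)$ is defined and $T(\mathbf x)-m$ is infinitesimal. So $m$ is the constant coefficient of $T(\mathbf x)\in\TT_*$. $\square$

\medskip
\noindent\textsc{proof of theorem \ref{main}.}
Fix $\theta$ and write $m=m(\theta)$. There are $\delta>0$ and $n_i\to\infty$ with $\PROB\{|X_{\theta,n_i}-m|<1/i\}\ge2\delta$. By Markov's inequality, there is a $t$ such that, for every $n$, the time exceeds $t$ with probability at most $\delta$. By $(*)$, there is one formula $T$ for which infinitely many of the sets
$$
B_i=\{u\in(0,1)^t:\ T(\theta,n_i,u)\text{ is defined and within }1/i\text{ of }m\}
$$
have measure at least $\delta2^{-t}$. Thus $\limsup_i B_i$ has positive measure. For $u$ in that set, o-minimality shows that $T(\theta,n,u)$ is defined for all large $n$ and has a limit, which must be $m$. The definable set $\{u:\lim_n T(\theta,n,u)=m\}$ therefore has positive measure, and so contains a rational point. Applying Lemma \ref{limit} at that point gives the first claim.

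It follows that $\Theta$ is covered by the zero sets of the functions $F(\theta,T(\theta))$, where $T$ runs over the countably many formulas with constants in $S\cup\mathbb Q$. The zero set of an analytic function consists of some components of its domain and a null set. This gives the second claim. $\square$

\section{Equations without elementary solutions}

The following is a classical consequence of Liouville's theory (Ritt, 1948; Khovanskii, 2014). We include the short proof. In this section, $\theta$ is a scalar.

\begin{lemma}\label{ritt}
Let the polynomial $F(\theta,x)$ be irreducible over $\CC(\theta)$, with Galois group $\GAL$. If $F(\theta,T(\theta))\equiv0$ on an interval for some formula $T$, then $\GAL$ is solvable.
\end{lemma}

\pf
Work with meromorphic germs at a point of the interval, and express $\sin a$ and $\cos a$ through $e^{ia}$. Then $T$ lies in a tower of differential fields over $\CC(\theta)$ in which each step $E\subseteq E(z)$ has $z'\in E$ or $z'/z\in E$.

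If $z$ is transcendental over $E$, the step does not change the Galois group of $F$. Otherwise, let $z^k+b_1z^{k-1}+\cdots+b_k=0$ be its minimal equation. The conjugates of $z$ satisfy the same differential equation as $z$. If $z'\in E$, this gives $(kz+b_1)'=0$, so $z\in E$. If $z'/z\in E$, it gives $(z^k/b_k)'=0$, so $z^k\in E$ and the extension is cyclic.

Each step thus replaces the Galois group by a normal subgroup with cyclic quotient. The final group contains the last term $\GAL^\infty$ of the derived series of $\GAL$, and it fixes the root $T$. A normal subgroup of a transitive permutation group that fixes a point is trivial. Hence $\GAL^\infty$ is trivial. $\square$

\medskip
One criterion covers all our algebraic examples.

\begin{lemma}\label{five}
Let $R$ be a rational function of degree five with a zero of order exactly three, possibly at infinity. Then the equation $R(x)=\theta$, cleared of denominators, is irreducible over $\CC(\theta)$, and its Galois group is not solvable.
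\end{lemma}

\pf
The equation is linear in $\theta$ with coprime coefficients, so it is irreducible. Its Galois group is its monodromy group. A small loop around $\theta=0$ gives a permutation with a cycle of length three. But the order of a solvable transitive subgroup of $S_5$ divides $20$. $\square$

\section{Conjugate families}

In \eqref{conj}, we only assume that $\Omega$ is open and convex, and that $\kappa$ is analytic with positive definite Hessian. Then $M=\nabla\kappa(\Omega)$ is open and $m$ is analytic on $M$. We say that $\kappa$ has \emph{closed form} if it is elementary on $\Omega$ and membership in $\Omega$ can be decided in bounded time. With $m=m(\mu)$, set
$$
V(z)=\kappa(m+z)-\kappa(m)-\langle\mu,z\rangle,
$$
and let $V(z)=\infty$ when $m+z\notin\Omega$.

\begin{lemma}\label{bounds}
For each compact $C\subset M$ there are $a,b,r>0$ such that for $\mu\in C$ and $n\ge1$,
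$$
nV(z/\sqrt n)\ge a(|z|-r)\ \text{ for all }z,\qquad 0\le nV(z/\sqrt n)\le b\ \text{ for }|z|\le r.
$$
\end{lemma}

\pf
By compactness, there are $r,\alpha,\beta>0$ with $\alpha|z|^2\le V(z)\le\beta|z|^2$ for $|z|\le r$. By convexity, $V(z)\ge\alpha r|z|$ for $|z|\ge r$. Take $a=\alpha r$ and $b=\beta r^2$. $\square$

\medskip
In particular, if $X$ has density $f=f_{\mu,n}$, then $\sqrt n(X-m)$ has exponential tails, uniformly in $\mu\in C$ and $n$. The lemma also gives a standard rejection algorithm.

\begin{algorithm}[H]
\caption{Generator for \eqref{conj}, given $\widetilde m$ with $|\widetilde m-m(\mu)|\le r/\sqrt n$}\label{A1}
\begin{algorithmic}[1]
\Repeat
\State let $Z$ have density proportional to $e^{-a|z|}$ on $\RR^d$
\State $X\gets\widetilde m+Z/\sqrt n$
\State let $U$ be uniform on $[0,1]$
\Until{$X\in\Omega$ and $Ue^{b+2ar-a|Z|}\le f(X)/f(\widetilde m)$}
\State \textbf{return} $X$ \Comment{$X$ has density $f$}
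\end{algorithmic}
\end{algorithm}

Here $Z$ is a uniform direction times a gamma$(d)$ variate divided by $a$. With $w=\sqrt n(\widetilde m-m)$, Lemma \ref{bounds} shows that $f(X)/f(\widetilde m)$ never exceeds $e^{b+2ar-a|Z|}$, and is at least $e^{-b}$ when $|Z+w|\le r$. So the algorithm is exact, and its expected number of iterations is bounded on $C\times[1,\infty)$.

\begin{theorem}\label{conjthm}
Let $B\subseteq M$ be open.
\begin{enumerate}
\item[(i)] If \eqref{conj} has a uniformly fast generator for $\mu\in B$, $n\ge1$, then $m$ is elementary near almost every point of $B$.
\item[(ii)] If $\kappa$ has closed form and $m$ is elementary on $B$, then for every compact $C\subset B$, \eqref{conj} has a uniformly fast generator for $\mu\in C$, $n\ge1$.
\end{enumerate}
\end{theorem}

\pf
For (i), apply Theorem \ref{main} to the $j$-th coordinate of the output, with $F(\mu,x)=x-m_j(\mu)$. For (ii), use Algorithm \ref{A1} with $\widetilde m=m(\mu)$. $\square$

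\medskip
Part (ii) applies to all six families of Morris (1982). For an example of (i), let a Poisson count have mean $ne^x$, and give $x$ a normal prior with variance $1/n$. The posterior is \eqref{conj} with
\begin{equation}\label{pln}
\kappa(x)=e^x+x^2/2,\qquad m(\mu)=\mu-W(e^\mu),
\end{equation}
where $W$ is Lambert's function. As $W$ is not elementary on any interval (Bronstein et al., 2008), this log-concave family has no uniformly fast generator, however short the range of $\mu$. The same holds for the conjugate law of a gamma shape parameter, where $\kappa=\log\Gamma$. If $m$ were elementary there, then $m$, its inverse $\Gamma'/\Gamma$, and $\Gamma$ would satisfy algebraic differential equations, contrary to H\"older (1887).

\begin{remark}
\textsc{approximate generators.}
Giving up exactness does not help. Suppose that $m$ is nowhere elementary, and take any program with bounded expected time. For almost every $\mu$, some coordinate of $m(\mu)$ lies outside the field of Theorem \ref{main}, and so is not a concentration point of that coordinate of the output. The total variation distance between the output law and $f_{\mu,n}$ then tends to one as $n\to\infty$. $\square$
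\end{remark}

\begin{remark}
\textsc{the normalization constant.}
Devroye (2012) and Devroye and Hill (2025) show how to do without the normalization constant. This is not always possible. In \eqref{pln}, keep $\mu$ in a compact interval and supply $\mathcal Z=\int e^{n(\mu x-\kappa(x))}dx$ as an extra input. By Lemma \ref{bounds}, $n^{-1}\log(\sqrt n\mathcal Z)=v+O(1/n)$, where $v=\mu m-\kappa(m)$. From $e^m=\mu-m$ we get
$$
m=\mu+1-\sqrt{\mu^2+1-2v},
$$
and the root exceeds one. So we obtain $m$ with error $O(1/n)$, which suffices for Algorithm \ref{A1} when $n\ge n_0$. A finite table of values of $m$ suffices when $n<n_0$. This family has a uniformly fast generator when its normalization constant is supplied, and none otherwise. $\square$
\end{remark}

\section{The generalized Pearson system}

A generalized Pearson density of order $(p,q)$ is a positive density $f$ on an open interval $I$ with
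$$
\frac{f'(x)}{f(x)}=\frac{P(x)}{Q(x)},\qquad \deg P\le p,\quad \deg Q\le q,
$$
where $P$ and $Q$ are real polynomials, and $Q$ is monic with no zero in $I$; see Cobb, Koppstein and Chen (1983). Pearson's system has order $(1,2)$. The parameters are the endpoints of $I$, the coefficients of $P$, and the complex zeros of $Q$. From these, partial fractions give $f$ up to a constant factor in bounded time. The densities may be multimodal, unbounded, heavy-tailed or truncated.

\begin{theorem}\label{pearson}
For every $q\ge0$, the generalized Pearson densities of order $(p,q)$ have a uniformly fast generator if and only if $p\le4$. The normalized products of $k$ Pearson IV densities, with arbitrary shapes, locations and scales, have a uniformly fast generator if and only if $k\le2$.
\end{theorem}

We first show that finding the zeros of $P$ is the only difficulty. The first step of the proof, which cuts the line into pieces where a polynomial resembles a monomial, is a standard device in harmonic analysis (see Carbery, Ricci and Wright, 1998).

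\begin{lemma}\label{envelope}
Given also the complex zeros of $P$, one can compute a function $g\ge f$ with $\int g\le K\int f$ that is a multiple of a power $|x-c|^\gamma$ on each of finitely many intervals. The time, the number of intervals and $K$ are bounded in terms of $p+q$ only.
\end{lemma}

\pf
Let $z_j$ be the zeros of $P$ and $Q$, listed with multiplicity. (If $P=0$, take $g=f$.) Set $N=p+q+1$ and $L=2^N$. Cut $I$ at the points $\operatorname{Re}z_j$ and at the midpoints between consecutive ones. On each piece, $x=c\pm r$ with $r>0$ and a fixed sign, where $c$ is the nearest of the points $\operatorname{Re}z_j$. If there are no zeros, cut at $c=0$. The sign of $P/Q$ is constant on each piece.

Put $\rho_j=|z_j-c|$. We have $|x-z_j|\ge r$, and so $\rho_j\le2|x-z_j|$. Together with the triangle inequality, this shows that $w_j=|x-z_j|/\max(r,\rho_j)$ satisfies
$$
\frac12\le w_j\le2,\qquad |\log w_j|\le2|w_j-1|\le\frac{2\min(r,\rho_j)}{\max(r,\rho_j)} .
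$$
Cut again at $r=\rho_j$ for all $j$, and consider one piece, $r_0<r<r_1$, with $0\le r_0<r_1\le\infty$. In the variable $y=\log r$, the density is $h(y)=e^yf(c\pm e^y)$, and
$$
(\log h)'(y)=1+b(y)w(y),\qquad b(y)=Be^{\nu y}.
$$
Here $w=\prod_j w_j^{\pm1}$, with sign $+$ for the zeros of $P$ and $-$ for those of $Q$. The integer $\nu\in[-N,N]$ and the real constant $B$ are explicit. Since $|\log w|\le2N(r_0/r+r/r_1)$,
$$
\frac1L\le w\le L,\qquad \int|w-1|\,dy\le L\int|\log w|\,dy\le4NL .
$$
If $\nu\ne0$, cut once more where $|b|=2L$. There are now two kinds of pieces.

Assume first that $|b|\le2L$ on the piece. If $\nu\ne0$, then $\int|bw|\,dy\le2L^2$, and we put $\alpha=1$. If $\nu=0$, then $\int|bw-B|\,dy\le8NL^2$, and we put $\alpha=1+B$. In both cases, for any point $y_0$ of the piece,
$$
H(y)=e^{8NL^2}h(y_0)e^{\alpha(y-y_0)}
$$
satisfies $h\le H\le e^{16NL^2}h$.

Assume next that $|b|\ge2L$ on the piece. Then $|bw|\ge2$, so
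$$
1\le\frac{|b|}{2L}\le|(\log h)'|\le2L|b| .
$$
Thus $h$ is monotone. Since it is integrable, the endpoint $y_0$ towards which it increases is finite. The corresponding point $x$ is at distance at least $e^{y_0}$ from all $z_j$, so $h(y_0)$ is finite and can be evaluated. Write $u=|y-y_0|$, $\beta=|b(y_0)|$ and $A=2Le^N$. For $u\le1$ we have $\beta/A\le|(\log h)'|\le A\beta$. Therefore
$$
H(y)=h(y_0)\exp\bigl(-(\beta/A)\min(u,1)-(u-1)_+\bigr)
$$
dominates $h$. Let $\ell$ be the smaller of one and the length of the piece. The part $u>1$, if present, has area at most $h(y_0)e^{-\beta/A}$, which is at most the area of the part $u\le1$. Hence
$$
\int H\le2h(y_0)\int_0^\ell e^{-\beta u/A}du\le2A^2h(y_0)\int_0^\ell e^{-A\beta u}du\le2A^2\int h .
$$
After a last cut at $u=1$, $H$ is an exponential function of $y$ on each piece. The corresponding bound for $f$ is a multiple of a power of $|x-c|$. $\square$

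\medskip
We have not tried to make the constants small. Note that the algorithm does not use the normalization constant.

\begin{algorithm}[H]
\caption{Generalized Pearson generator, $p\le4$}\label{A2}
\begin{algorithmic}[1]
\State compute the zeros of $P$ by radicals
\State compute the pieces and the function $H$ of Lemma \ref{envelope}
\Repeat
\State pick a piece with probability proportional to its area under $H$
\State generate $Y$ with density proportional to $H$ on that piece \Comment{by inversion}
\State let $U$ be uniform on $[0,1]$
\Until{$UH(Y)\le h(Y)$}
\State \textbf{return} $X\gets c\pm e^Y$ \Comment{$X$ has density $f$}
\end{algorithmic}
\end{algorithm}

\noindent\textsc{proof of theorem \ref{pearson}.}
Complex square and cube roots can be computed in polar form. So the zeros of a polynomial of degree at most four are available in bounded time, and Algorithm \ref{A2} is uniformly fast. A product of two Pearson IV densities has order $(3,4)$.

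For the converses, consider the densities on $\RR$ proportional to $g_\theta^n$, where
\begin{equation}\label{sextic}
g_\theta(x)=\exp\left(\theta x-\frac{x^4}4-\frac{x^6}6\right)
\end{equation}
or
$$
g_\theta(x)=\frac{e^{2\theta\arctan x}}{(1+x^2)^6\,(1+(x-2)^2)^{25}\,(1+(x+2)^2)^{25}} .
$$
The first family has order $(5,0)$. The second consists of products of three Pearson IV densities, and, by splitting a factor, of any given number $k>3$ of them once $n$ is large. The critical points of $g_\theta$ solve, respectively,
$$
x^3(x^2+1)=\theta,\qquad \frac{8x^3(7x^2-17)}{x^4-6x^2+25}=\theta .
$$
As $n\to\infty$, the mass gathers at the finitely many maximizers of $g_\theta$, so one of them is a concentration point. By Theorem \ref{main}, a uniformly fast generator would give an elementary solution of the corresponding equation on some interval. Lemmas \ref{ritt} and \ref{five} exclude this. $\square$

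\section{The $G$-Wishart distribution}

Fix a graph $G$, and let $\Omega$ be the cone of positive definite matrices $K$ with $K_{ij}=0$ for all distinct nonadjacent $i,j$. The conjugate law for the precision matrix of the Gaussian graphical model is the $G$-Wishart law (Roverato, 2002), which we write as
$$
f(K)\propto(\det K)^{n/2}e^{-n\tr(KD)/2},\quad K\in\Omega,
$$
with $n\ge1$ and $D$ positive definite. Its mode is $\widehat K=\widehat\Sigma^{-1}$, where $\widehat\Sigma$ is the unique maximizer of the determinant among the positive definite matrices that agree with $D$ on the diagonal and on the edges (Dempster, 1972).

Simulation is easy when $G$ is chordal (decomposable) and has long been troublesome otherwise. Wang and Carvalho (2010) proposed a rejection method. Lenkoski (2013) proposed a direct sampler, whose correctness was rejected by the tests of Tjelmeland and Kval{\o}y (2025). The likelihood equations of the four-cycle are known to have degree five (Drton, Sturmfels and Sullivant, 2009), and we build on this.

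\begin{theorem}\label{wishart}
The $G$-Wishart family has a uniformly fast generator if and only if $G$ is chordal.
\end{theorem}

\pf
The chordal case is known (see Roverato, 2000). Number the vertices in a perfect elimination order, and write $K=\sum_it_iv_iv_i^\top$, where $t_i>0$ and $v_i-e_i$ is supported on the $d_i$ later neighbours of $i$. The Jacobian is $\prod t_i^{d_i}$ and $\det K=\prod t_i$. So the pairs $(t_i,v_i)$ are independent, $t_i$ is gamma, and $v_i$ is normal given $t_i$. A uniformly fast gamma generator (Marsaglia and Tsang, 2000) completes the method.

Now let $1,\ldots,k$ be a chordless cycle of $G$, $k\ge4$. For $\theta>1$, $\epsilon>0$ and independent standard normals $Z_j$, let $D$ be the covariance matrix of
$$
\xi_1=Z_1,\quad \xi_2=Z_1+\sqrt{\theta-1}\,Z_2,\quad \xi_3=Z_3,\quad \xi_4=2Z_1+Z_3+Z_4,
$$
$$
\xi_j=\xi_{j-1}+\epsilon Z_j\ \ (4<j\le k),\qquad \xi_j=Z_j\ \ (j>k).
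$$
By Fischer's determinant inequality, $\widehat\Sigma$ is block diagonal, and its block on the cycle solves the completion problem for the cycle alone.

Suppose that $k=4$. Given $\Sigma_{13}=x$, the conditional variances of $\xi_2$ and $\xi_4$ given $(\xi_1,\xi_3)$ are
$$
\theta-\frac1{1-x^2}\qquad\text{and}\qquad\frac{1+4x-6x^2}{1-x^2}.
$$
Their conditional covariance is free, because $\Sigma_{24}$ is free, and the best value is zero. So $x(\theta)=\widehat\Sigma_{13}$ is a critical point of $(\theta-1/(1-x^2))(1+4x-6x^2)$, that is,
\begin{equation}\label{cycle}
\frac{(2x-1)(x-2)}{2(1-3x)(1-x^2)^2}=\theta .
\end{equation}
The left side has degree five and a triple zero at infinity.

Suppose that $k>4$. We claim that $\widehat\Sigma_{13}\to x(\theta)$ as $\epsilon\to0$. For $4<j\le k$, replace the coordinate $\xi_j$ by $\eta_j=(\xi_j-\xi_{j-1})/\epsilon$. This multiplies all determinants by one constant. The constraints on the variances of $\xi_1,\ldots,\xi_4$ and on the edges $12$, $23$, $34$ are unchanged. The others become
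$$
\operatorname{Var}\eta_j=1,\qquad \operatorname{Cov}(\xi_{j-1},\eta_j)=0,\qquad \operatorname{Cov}(\xi_1,\xi_k)=2,
$$
where $\xi_j=\xi_4+\epsilon(\eta_5+\cdots+\eta_j)$. These linear constraints fix the diagonal and are continuous in $\epsilon$. At $\epsilon=0$ they are linearly independent and have a positive definite solution. So the feasible matrices stay bounded, and each positive definite solution at $\epsilon=0$ is a limit of feasible ones. The maximizers therefore converge to the unique maximizer at $\epsilon=0$. There, Fischer's inequality reduces the problem to the case $k=4$, which proves the claim.

Finally, write a $G$-Wishart matrix as $K=\widehat K^{1/2}(I+H)\widehat K^{1/2}$. Since $\tr(KD)=\tr(K\widehat\Sigma)$, the density of $H$ is proportional to $e^{-nV(H)}$ on a linear space of fixed dimension, where
$$
V(H)=\tfrac12\bigl(\tr H-\log\det(I+H)\bigr).
$$
Only the linear space depends on $D$, and $V$ obeys the bounds of Lemma \ref{bounds} on the space of all symmetric matrices. Hence $H\to0$ in probability, uniformly in $D$. As $\widehat\Sigma_{11}=\widehat\Sigma_{33}=1$,
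$$
\bigl|(K^{-1})_{13}-\widehat\Sigma_{13}\bigr|\le\|(I+H)^{-1}-I\| .
$$
Given a uniformly fast generator, run it with $\epsilon=1/n$ and return $(K^{-1})_{13}$. This output tends in probability to a root of \eqref{cycle}, contradicting Theorem \ref{main} and Lemmas \ref{ritt} and \ref{five}. $\square$

\section{The cost of an unsolvable equation}

Call a generator for \eqref{conj} \emph{radical} if, in the formulas for its output, the quantities that depend on $\mu$ undergo only arithmetic operations and extractions of roots of bounded order from positive numbers. Each root counts as one step. The tests are unrestricted, and so are the operations on quantities that depend only on $n$ and the uniforms.

\begin{theorem}\label{loglog}
Let $\kappa$ have closed form and let $C\subset M$ be compact.
\begin{enumerate}
\item[(i)] There is an exact generator for \eqref{conj} with expected time $O(\log\log n)$ as $n\to\infty$, uniformly in $\mu\in C$. It is radical if $\nabla\kappa$ is rational.
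\item[(ii)] Suppose that $C$ contains a segment $\mu_0+\theta\mu_1$, $\theta\in J$, and let $x(\theta)=\varphi(m(\mu_0+\theta\mu_1))$, where $\varphi$ is a rational function that is regular at these points. Suppose that $F(\theta,x(\theta))=0$, where the polynomial $F$ is irreducible over $\CC(\theta)$ with unsolvable Galois group $\GAL$. Then every exact radical generator has maximal expected time $\Omega(\log\log n)$ over $C$.
\end{enumerate}
\end{theorem}

The order is therefore exactly $\log\log n$ for \eqref{sextic} on $\Omega=(0,\infty)$ with $\theta\in[1,2]$, and for the four-cycle $G$-Wishart laws of Section 7 with $\theta\in[2,3]$. Renegar (1987) proved a lower bound of this order for approximating roots with arithmetic operations alone. To handle radicals, we combine Arnold's commutator proof of the Abel-Ruffini theorem (see Alekseev, 2004) with the length-area method.

\medskip
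\pf
(i) Store $m$ on a finite net of $C$, fine enough that Newton's method for $\nabla\kappa(x)=\mu$ converges quadratically from the nearest entry, uniformly on $C$. After $O(\log\log n)$ iterations the error is at most $r/\sqrt n$. Then call Algorithm \ref{A1}.

(ii) Let $\Delta\subset\CC$ be the finite set where $F(\theta,\cdot)$ has a multiple root or drops degree. Take an interior point $\theta_0\notin\Delta$ of $J$. Let $\Gamma\subset\CC\setminus\Delta$ be a connected finite union of nonhorizontal segments that contains $\theta_0$ and carries generators of the fundamental group of $\CC\setminus\Delta$. Shrink $J$ to a compact interval around $\theta_0$ so that the union $\Gamma^*$ of the translates $\Gamma_\theta=\Gamma+\theta-\theta_0$, $\theta\in J$, avoids $\Delta$. The loops of each $\Gamma_\theta$ then realize the whole monodromy group $\GAL$. By compactness, there is an $\eta>0$ such that for $\tau\in\Gamma^*$ and $|F(\tau,y)|<\eta$, exactly one root of $F(\tau,\cdot)$ is nearest to $y$. Below, $c_1,c_2,\ldots$ do not depend on $n$.

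Apply $\varphi$ to the output of the generator, and let $t$ be four times the maximal expected time of this program, rounded up. By Lemma \ref{bounds}, for large $n$ the result is within $\delta=n^{-1/3}$ of $x(\theta)$ with probability at least $3/4$. By Markov's inequality, $(*)$ and Fubini's theorem, we can fix the uniforms and one formula so as to obtain an expression $T(\theta)$ with the following properties. It has at most $t$ arithmetic operations and roots, the roots have order at most some fixed $\rho\ge2$, and
$$
|F(\theta,T(\theta))|\le c_1\delta\quad\text{on a set }A\subseteq J\text{ of measure at least }2^{-t-1}|J| .
$$

Build the Riemann surface of $T$ one operation at a time, starting from the sphere. At each root, pass to the cyclic cover on which all its values are defined. Discard any component on which a denominator or a radicand vanishes identically. We obtain a compact, possibly disconnected surface with a projection $\pi$ to the sphere. The degree of $\pi$ is at most $\rho^t$, and its monodromy group is solvable. Each $\theta\in A$ has a lift at which $T$ takes its real value. An operation at most doubles the largest degree of the functions computed so far, relative to $\deg\pi$. So $g=F(\pi,T)$ has degree at most $c_2(2\rho)^t$.

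Put $\Lambda=\log(\eta/(c_1\delta))$. Let $\psi(\tau)$ be the sum of $|g'/g|$ over the points above $\tau$ at which $c_1\delta<|g|<\eta$. By a change of variables, the area integral of $|g'/g|^2$ over that part of the surface is at most $\deg g$ times the integral of $|z|^{-2}$ over the annulus $c_1\delta<|z|<\eta$. The latter is a constant multiple of $\Lambda$. The Cauchy-Schwarz inequality now gives
$$
\iint_{\Gamma^*}\psi\le c_3(2\rho)^t\sqrt\Lambda .
$$
As no segment of $\Gamma$ is horizontal, $\int_J\int_{\Gamma_\theta}\psi\,ds\,d\theta\le c_4\iint_{\Gamma^*}\psi$, and only finitely many $\Gamma_\theta$ meet a branch value of $\pi$. So there is a $\theta\in A$ such that $\Gamma_\theta$ meets no branch value and
\begin{equation}\label{length}
\int_{\Gamma_\theta}\psi\,ds\le c_5(4\rho)^t\sqrt\Lambda .
\end{equation}

Assume that this integral is less than $\Lambda$. Let $\widetilde\Gamma$ be the component of $\pi^{-1}(\Gamma_\theta)$ through the lift of $\theta$. No simple path in $\widetilde\Gamma$ can take $|g|$ from $c_1\delta$ to $\eta$, so $|g|<\eta$ on all of $\widetilde\Gamma$. Hence $T$ is finite there, and the root of $F$ nearest to $T$ is a continuous function on $\widetilde\Gamma$. Every loop of $\Gamma_\theta$ whose lift is closed therefore fixes the root nearest to $T(\theta)$. Since $\pi$ has solvable monodromy, these loops include a term of the derived series of the fundamental group of $\Gamma_\theta$. Thus $\GAL^\infty$ fixes a root, and is trivial as in Lemma \ref{ritt}. This is a contradiction.

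It follows from \eqref{length} that $\sqrt\Lambda\le c_5(4\rho)^t$. As $\Lambda\sim\frac13\log n$, we get $t=\Omega(\log\log n)$. $\square$

\section{One-liners with unit-cost rounding}

Devroye (1996) admits $\lfloor\cdot\rfloor$, $\lceil\cdot\rceil$, $|\cdot|$, $\tan$ and mod as operations on arguments of any size. A \emph{simple one-liner} is an expression in these operations and ours, with parameters and real constants, in which each uniform random variable occurs once. In an \emph{extended} one-liner, uniforms may be reused. Greaves (2026) found extended one-liners for the gamma, Poisson and binomial laws.

Taken literally, this model makes even simple one-liners universal. We use the old idea of keeping a table in one real constant (Mills, 1947), and a dyadic decomposition in the spirit of Knuth and Yao (1976). The excessive power of unit-cost rounding is known in other settings (Sch\"onhage, 1979). Let $\exp_r$ be the $r$-fold iterated exponential, and let $|\theta|=\sum_j|\theta_j|$.

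\begin{theorem}\label{oneliner}
Let $f_\theta$, $\theta\in\RR^d$, be densities on $\RR$ that are continuously differentiable in $(x,\theta)$. Assume that for some $r$,
$$
f_\theta(x)+|\nabla_{x,\theta}f_\theta(x)|\le\exp_r(|x|+|\theta|),\qquad \int_{|x|>\exp_r(t+|\theta|)}f_\theta(x)\,dx\le\frac1t\quad(t\ge1).
$$
Then the family has a simple one-liner with $d+3$ uniforms. The expression depends on the family only through $d$, an integer $s$ and one real constant $c$.
\end{theorem}

\pf
It suffices to generate $Y=3/2+\arctan(X)/\pi\in(1,2)$, where $X$ has density $f_\theta$. Put $A=1+\lfloor|\theta|\rfloor$ and $\theta'_j=3/2+\theta_j/(2A)\in(1,2)$. For fixed $A$, regard the density of $Y$ as a function of $(y,\theta')\in[1,2)^{d+1}$, equal to zero at $y=1$. Let $g_\ell(y,\theta')$ be its infimum over the dyadic cube of side $2^{-\ell}$ that contains $(y,\theta')$. Then $g_\ell$ increases with $\ell$.

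With $R=\exp_r(t+dA)$, the region $|x|>R$ has mass at most $1/t$. On $|x|\le2R$, the gradient in $(y,\theta')$ is bounded by a fixed iterated exponential of $A+t$. So there is an $s$ such that
\begin{equation}\label{riemann}
\int_1^2g_\ell(y,\theta')\,dy\ge1-\frac2t+2^{-\ell}\qquad\text{whenever }t\ge2,\ \ell\ge\exp_s(A+t).
\end{equation}
Take independent uniforms $U_0,\ldots,U_d,U,V$ and distinct primes $q_1,\ldots,q_d>3$. Set
$$
L_j=\bigl\lceil\exp_s\bigl(A+2U_j^{-(d+1)}\bigr)\bigr\rceil,\qquad
N=2^A\,3^{\lfloor4^{L_0}(1+U)\rfloor}\prod_{j=1}^dq_j^{\lfloor2^{L_j}\theta'_j\rfloor}.
$$
The integer $N$ determines $A$ and $L=\min_jL_j$, as well as the first $2L$ binary digits of $U$ and the first $L$ digits of each $\theta'_j$. Every possible value $\ell$ of $L$ can be written as $\exp_s(A+t)$ with $t\ge2$, and then $\PROB\{L>\ell\}=2/t$. By \eqref{riemann},
$$
\int g_\ell\,dy\ge\PROB\{L\le\ell\}+2^{-\ell}.
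$$

Fix $A$, such an $\ell$, and the first $\ell$ digits of $\theta'$. To each of the $4^\ell$ strings of digits of $U$ we assign a dyadic interval of length $2^{-\ell}$ in $[1,2)$, on which the output will be uniform. Each string carries mass $4^{-\ell}\PROB\{L=\ell\}$. We arrange by induction that the density contributed by the event $L\le\ell$ is at most $g_\ell$. Indeed, the gap between $g_\ell$ and the density contributed by $L<\ell$ is nonnegative, is constant on each interval, and has area at least $\PROB\{L=\ell\}+2^{-\ell}$. Filling it greedily wastes less than $4^{-\ell}$ in each of the $2^\ell$ intervals, so all strings fit. The density of the output is then at most that of $Y$. Both integrate to one, so they agree almost everywhere.

Write the assigned interval as $[F2^{-L},(F+1)2^{-L})$. The integer $F=F(N)$ depends only on $N$, and $2^L\le F<2^{L+1}\le N$. Put $F(i)=1$ for all other positive integers $i$. Let $c\in(0,1)$ have, in binary places $i^2+1,\ldots,(i+1)^2$, the first $2i+1$ digits of $1/(F(i)+1/2)$. Then $2^{i^2}c\bmod1$ differs from $1/(F(i)+1/2)$ by at most $2^{-2i-1}<1/(6F(i)^2)$. Its reciprocal therefore has integer part $F(i)$. Also, $(F+V)2^{-L}=2^{(\log_2(F+V))\bmod1}$. Thus we may take
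$$
F=\left\lfloor\frac1{2^{N^2}c\bmod1}\right\rfloor,\qquad
X=\tan\Bigl(\pi\bigl(2^{(\log_2(F+V))\bmod1}-\tfrac32\bigr)\Bigr).
$$
After substitution, each uniform occurs exactly once. $\square$

\medskip
The hypotheses hold for the logarithm of a gamma$(e^\theta)$ variable, so the gamma family has a simple one-liner. They also hold for \eqref{pln} and \eqref{sextic}, with $\log n$ as a parameter. These expressions are of no practical use. They show that a model must charge for rounding large numbers, or restrict its constants, if it is to distinguish between such families.

\section{Conclusion}

Uniform speed is limited by the equation that locates the mass of the distribution. The Pearson IV law has a uniformly fast generator, and so does every generalized Pearson family up to degree four, but degree five is out of reach. The same obstruction decides the question for conjugate families, locally in the mean, and for the $G$-Wishart laws.

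The lower bound $\Omega(\log\log n)$ is proved only for radical generators. When exponentials and logarithms may also act on the parameters, we have shown that the expected time is unbounded and that $O(\log\log n)$ is attainable, but we have not determined its exact order.

\begin{thebibliography}{99}\small
\bibitem{al} V.B. Alekseev (2004). \emph{Abel's Theorem in Problems and Solutions}. Kluwer.
\bibitem{ba} M.J. Bannister, W.E. Devanny, D. Eppstein and M.T. Goodrich (2015). The Galois complexity of graph drawing. \emph{J. Graph Algorithms Appl.} 19. arXiv:1408.1422.
\bibitem{br} M. Bronstein, R.M. Corless, J.H. Davenport and D.J. Jeffrey (2008). Algebraic properties of the Lambert $W$ function from a result of Rosenlicht and of Liouville. \emph{Integral Transforms Spec. Funct.} 19.
\bibitem{ca} A. Carbery, F. Ricci and J. Wright (1998). Maximal functions and Hilbert transforms associated to polynomials. \emph{Rev. Mat. Iberoamericana} 14.
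\bibitem{ch} S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet (2022). The query complexity of sampling from strongly log-concave distributions in one dimension. \emph{Proc. COLT}.
\bibitem{co} L. Cobb, P. Koppstein and N.H. Chen (1983). Estimation and moment recursion relations for multimodal distributions of the exponential family. \emph{J. Amer. Statist. Assoc.} 78.
\bibitem{da} B.I. Dahn (1984). The limit behaviour of exponential terms. \emph{Fund. Math.} 124.
\bibitem{de} A.P. Dempster (1972). Covariance selection. \emph{Biometrics} 28.
\bibitem{d86} L. Devroye (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
\bibitem{d96} L. Devroye (1996). Random variate generation in one line of code. \emph{Proc. Winter Simulation Conference}.
\bibitem{d12} L. Devroye (2012). A note on generating random variables with log-concave densities. \emph{Statist. Probab. Lett.} 82.
\bibitem{d14} L. Devroye (2014). Random variate generation for the generalized inverse Gaussian distribution. \emph{Stat. Comput.} 24.
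\bibitem{d26} L. Devroye (2026). The acceptance-complement method revisited. arXiv:2607.21275.
\bibitem{dh25} L. Devroye and J.R. Hill (2025). Simulating random variates from the Pearson IV and betaized Meixner-Morris distributions. arXiv preprint.
\bibitem{dh26} L. Devroye and J.R. Hill (2026). The Pearson IV distribution: random variate generation and applications. arXiv:2605.01586.
\bibitem{dy} P. Diaconis and D. Ylvisaker (1979). Conjugate priors for exponential families. \emph{Ann. Statist.} 7.
\bibitem{v94} L. van den Dries, A. Macintyre and D. Marker (1994). The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.} 140.
\bibitem{v97} L. van den Dries, A. Macintyre and D. Marker (1997). Logarithmic-exponential power series. \emph{J. London Math. Soc.} 56.
\bibitem{v01} L. van den Dries, A. Macintyre and D. Marker (2001). Logarithmic-exponential series. \emph{Ann. Pure Appl. Logic} 111.
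\bibitem{dr} M. Drton, B. Sturmfels and S. Sullivant (2009). \emph{Lectures on Algebraic Statistics}. Birkh\"auser.
\bibitem{ge} D. Geiger, C. Meek and B. Sturmfels (2006). On the toric algebra of graphical models. \emph{Ann. Statist.} 34.
\bibitem{gr} D. Greaves (2026). Extended one-liners for the gamma, Poisson, and binomial distributions. arXiv:2609.11539.
\bibitem{ho} O. H\"older (1887). \"Uber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen. \emph{Math. Ann.} 28.
\bibitem{kh} A. Khovanskii (2014). \emph{Topological Galois Theory}. Springer.
\bibitem{ky} D.E. Knuth and A.C. Yao (1976). The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity}. Academic Press.
\bibitem{le} A. Lenkoski (2013). A direct sampler for G-Wishart variates. \emph{Stat} 2.
\bibitem{mt} G. Marsaglia and W.W. Tsang (2000). A simple method for generating gamma variables. \emph{ACM Trans. Math. Software} 26.
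\bibitem{mi} W.H. Mills (1947). A prime-representing function. \emph{Bull. Amer. Math. Soc.} 53.
\bibitem{mo} C.N. Morris (1982). Natural exponential families with quadratic variance functions. \emph{Ann. Statist.} 10.
\bibitem{re} J. Renegar (1987). On the worst-case arithmetic complexity of approximating zeros of polynomials. \emph{J. Complexity} 3.
\bibitem{ri} J.F. Ritt (1948). \emph{Integration in Finite Terms}. Columbia University Press.
\bibitem{r00} A. Roverato (2000). Cholesky decomposition of a hyper inverse Wishart matrix. \emph{Biometrika} 87.
\bibitem{r02} A. Roverato (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. \emph{Scand. J. Statist.} 29.
\bibitem{sc} A. Sch\"onhage (1979). On the power of random access machines. \emph{Proc. ICALP}.
\bibitem{tj} H. Tjelmeland and H.B. Kval{\o}y (2025). An MCMC hypothesis test to check a claimed sampler: applied to a claimed sampler for the G-Wishart distribution. arXiv:2505.24400.
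\bibitem{wc} H. Wang and C.M. Carvalho (2010). Simulation of hyper-inverse Wishart distributions for non-decomposable graphs. \emph{Electron. J. Stat.} 4.
\end{thebibliography}

\end{document}
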